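# Identification of $k$-ordered and min-substitutable languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular languages cannot be identified from positive examples alone, so one looks for large subfamilies that can. Latteux, Lemay, Roos and Terlutte proved that ordered biRFSA languages are identifiable in polynomial time and data, provided that a suitable order of the alphabet is known. We remove both the biRFSA hypothesis and the knowledge of the order. We define the $k$-ordered languages: every regular language is $k$-ordered for some $k$, and the first level contains the ordered biRFSA languages for all orders at once. Over a fixed alphabet, a consistent and conservative polynomial algorithm identifies a $k$-ordered language from $O(k^2n^2)$ examples, where $n$ is the number of states of any nondeterministic automaton for it. We then answer the two questions left open by these authors, on unknown orders and on prudent learners, the second one without a polynomial time bound. Finally, we obtain a polynomially identifiable family of context-free languages which strictly contains the substitutable ones.

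## 1 Introduction

We work in Gold's model of identification in the limit from positive data [11]. The learner sees only words of the target language, and must describe this language once it has seen enough of them. We use the formulation by characteristic samples [7,14], and write $L(H)$ for the language of an automaton or grammar $H$.

**Definition 1** *Let $\mathtt M$ be an algorithm which maps finite sets of words to automata or grammars. It* identifies *a family $\mathcal F$ if every $L\in\mathcal F$ has a finite subset $T$, called a* characteristic sample, *such that $T\subseteq S\subseteq L$ implies $L(\mathtt M(S))=L$. It is*

- consistent *if $S\subseteq L(\mathtt M(S))$ for every $S$,*
- conservative *if $S\subseteq S'\subseteq L(\mathtt M(S))$ implies $\mathtt M(S')=\mathtt M(S)$,*
- prudent *if $L(\mathtt M(S))\in\mathcal F$ for every $S$.*

Many identifiable families rest on one principle: two words of the same type which occur in a common context are equivalent. This is the case of reversible languages [3], of function distinguishable languages [10], and of substitutable context-free languages [6] with their typed extensions [16,18,13]. The principle does not suit languages whose small automata are nondeterministic. For $\{a,b\}^*a\{a,b\}^m$ it requires $2^m$ types, since the words of $a\{a,b\}^m$ share the empty context and have distinct residuals.

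Residual finite state automata (RFSA) [8,9] and biRFSA [15] give small canonical descriptions of such languages. Latteux, Lemay, Roos and Terlutte [14, Proposition 28] proved that *ordered* biRFSA languages are identifiable in polynomial time, from samples polynomial in the size of the canonical RFSA. We know of no later extension of this theorem. It applies only to biRFSA languages, the learner must know the right order of the alphabet, and the algorithm is neither consistent nor prudent. The conclusion of [14] asks for a learner for *weakly ordered* languages, whose order is unknown. It also asks for a prudent and conservative learner which repairs the lack of consistency and keeps the same characteristic samples.

Our main result, Proposition 15, extends the theorem of [14] to a hierarchy which covers all regular languages. The algorithm is polynomial, consistent and conservative. Its samples are polynomial both in the level $k$ and in the size of a smallest nondeterministic automaton. For weakly ordered languages over $s$ letters we obtain samples of $O(s!\,n(n+s))$ words, and we show that the factor $s!$ is unavoidable (Propositions 17 and 18). The requested prudent learner is given in Proposition 19. Last, we show that context-free languages remain polynomially identifiable when substitutability is required only of least factors in least contexts (Proposition 24). This covers the Dyck language, which is not substitutable for any finite typing [13].

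## 2 Preliminaries

Let $\Sigma$ be an alphabet of $s$ letters and let $\Sigma_\varepsilon=\Sigma\cup\{\varepsilon\}$. The size of a finite set of words is $\|S\|=\sum_{w\in S}(|w|+1)$. The *right residuals* of a language $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$, and its *left residuals* are the sets $Lv^{-1}=\{u\mid uv\in L\}$.

Let $A=\langle\Sigma,Q,I,F,\delta\rangle$ be a nondeterministic finite automaton (NFA) for $L$. We write $\mathsf{Pre}_q$ for the set of words leading from $I$ to the state $q$, and $\mathsf{Post}_q$ for the set of words leading from $q$ to $F$. The automaton is *trim* if all these sets are nonempty. Every right residual of $L$ is a union of sets $\mathsf{Post}_q$, and every left residual is a union of sets $\mathsf{Pre}_q$.

A total order $<$ on $\Sigma$ is extended to words by comparing lengths first and breaking ties lexicographically. We write $u<^Rv$ when the reverse of $u$ is smaller than the reverse of $v$. Both relations are well-orders compatible with concatenation on either side. Their minima are denoted by $\min$ and $\min^R$. In a trim NFA we put
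$$u_q=\min(\mathsf{Pre}_q),\qquad v_q=\min{}^R(\mathsf{Post}_q).$$

A *typing* is a morphism $h$ from $\Sigma^*$ onto a finite monoid, given by its table. We call $h(w)$ the type of $w$ and denote by $t$ the number of types. The typing is *trivial* if $t=1$. Under the typing $h_\ell$, two distinct words have the same type when both have length at least $\ell$ and they have the same prefix and the same suffix of length $\ell$.

## 3 RFSA and ordered biRFSA languages

A right residual is *prime* if it is nonempty and is not a union of other right residuals. Prime left residuals are defined likewise. Each residual of a regular language is a union of prime ones.

**Definition 2 ([8])** *The* canonical RFSA *of a regular language $L$ has the prime right residuals of $L$ as states. A state $P$ is initial if $P\subseteq L$ and final if $\varepsilon\in P$. There is a transition from $P$ to $P'$ on the letter $x$ if $P'\subseteq x^{-1}P$.*

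This automaton recognizes $L$, and $\mathsf{Post}_P=P$ for each state $P$ [8].

**Definition 3 ([14])** *A language $L$ is a* biRFSA language *if it has an NFA in which every $\mathsf{Post}_q$ is a right residual and every $\mathsf{Pre}_q$ is a left residual of $L$. A couple $[u,v]$ is* representative *if*

- *$uv\in L$ and $(Lv^{-1})(u^{-1}L)\subseteq L$,*
- *$u$ is the $<$-least word with right residual $u^{-1}L$,*
- *$v$ is the $<^R$-least word with left residual $Lv^{-1}$.*

*A biRFSA language is* ordered *if every representative couple satisfies $u=\min(Lv^{-1})$ and $v=\min^R(u^{-1}L)$. It is* weakly ordered *if it is ordered for some order of $\Sigma$.*

We shall use the following facts, which are Propositions 9 and 22 and Lemma 24 of [14].

**Proposition 4** *The canonical RFSA of an ordered biRFSA language $L$ is a minimal NFA for $L$. Its states satisfy $\mathsf{Post}_q=u_q^{-1}L$ and $\mathsf{Pre}_q=Lv_q^{-1}$, and $q\in\delta(p,x)$ if and only if $u_pxv_q\in L$. The words $u_q$ form a prefix-closed set, and the words $v_q$ form a suffix-closed set.*

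We also need a converse.

**Lemma 5** *For a trim NFA recognizing $L$, consider the following conditions, where $p,q$ range over $Q$ and $x$ over $\Sigma$:*

*(a) $\mathsf{Post}_q=u_q^{-1}L$ and $\mathsf{Pre}_q=Lv_q^{-1}$;*

*(b) $v_q\in L$ implies $q\in I$, $u_q\in L$ implies $q\in F$, and $u_pxv_q\in L$ implies $q\in\delta(p,x)$.*

*Then (b) implies (a), and (a) implies that $L$ is an ordered biRFSA language. The canonical RFSA of an ordered biRFSA language satisfies (b).*

PROOF. Assume (b). The inclusion $\mathsf{Post}_q\subseteq u_q^{-1}L$ always holds. Let $u_qy\in L$. If $y=\varepsilon$, then $q\in F$. If $y=xy'$ with $x\in\Sigma$, some state $r$ satisfies $u_qx\in\mathsf{Pre}_r$ and $y'\in\mathsf{Post}_r$. Then $u_qxv_r\in L$, so $r\in\delta(q,x)$. In both cases $y\in\mathsf{Post}_q$. The equality for $\mathsf{Pre}_q$ is symmetric.

Assume (a), so that $L$ is a biRFSA language. Let $[u,v]$ be representative, and choose $q$ with $u\in\mathsf{Pre}_q$ and $v\in\mathsf{Post}_q$. Since $u_q\in Lv^{-1}$, we have
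$$u^{-1}L\subseteq u_q^{-1}L=\mathsf{Post}_q\subseteq u^{-1}L.$$
Hence $u\le u_q$, and so $u=u_q$. Symmetrically $v=v_q$. By (a), $u=\min(Lv^{-1})$ and $v=\min^R(u^{-1}L)$.

The last assertion follows from Proposition 4. □

For a language which is not a biRFSA language, a couple of words no longer describes a state. We use two sets of words instead.

**Definition 6** *A* basis *of a regular language $L$ is a pair $(U,V)$ of finite sets of words, both containing $\varepsilon$, such that every prime right residual is $u^{-1}L$ for some $u\in U$ and every prime left residual is $Lv^{-1}$ for some $v\in V$.*

Let $X$ be any language, and let $U,V$ be finite sets containing $\varepsilon$. The *row* of a word $y$ is $\rho(y)=y^{-1}X\cap V$, and its *column* is $Xy^{-1}\cap U$. We define an automaton $A(X,U,V)$ as is done for observation tables in query learning [4].

- Keep the least word of $U$ for each row, with respect to some fixed order. A kept word $u$ is a state if $\rho(u)$ is nonempty and is not a union of rows $\rho(u')\subsetneq\rho(u)$ with $u'\in U$.
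- A state $u$ is initial if $\rho(u)\subseteq\rho(\varepsilon)$, and final if $\varepsilon\in\rho(u)$.
- There is a transition from $u$ to $u'$ on $x$ if $\rho(u')\subseteq\rho(ux)$.

This automaton depends on $X$ only through $X\cap U\Sigma_\varepsilon V$.

**Lemma 7** *Let $(U,V)$ be a basis of $L$. For every word $y$ and every set of words $Y$,*
$$y^{-1}L\subseteq\bigcup_{y'\in Y}y'^{-1}L\iff\rho(y)\subseteq\bigcup_{y'\in Y}\rho(y').$$
*The same holds for left residuals and columns. Up to the names of its states, $A(L,U,V)$ is the canonical RFSA of $L$.*

PROOF. The direct implication follows by intersecting with $V$. For the converse, let $yz\in L$. As $Lz^{-1}$ is a union of prime left residuals, some $v\in V$ satisfies $y\in Lv^{-1}\subseteq Lz^{-1}$. Then $v\in\rho(y')$ for some $y'\in Y$, whence $y'\in Lv^{-1}$ and $y'z\in L$. Columns are treated symmetrically.

Inclusions, equalities and decompositions into unions are therefore the same for rows as for residuals. Since $U$ represents all prime right residuals, the states of $A(L,U,V)$ correspond exactly to them. The remaining conditions are those of Definition 2. □

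## 4 Definition of $k$-ordered languages

Positive examples cannot in general show that a residual has been entirely observed. However, once its first words are in the sample, no further example can displace them. We use these words to build a basis.

Fix an integer $k\ge1$, a nonempty set $\Omega$ of orders of $\Sigma$, and a typing $h$. Put
$$\kappa=k\,t\,|\Omega|.$$
Let $\mathrm{first}(X)$ be the set of words $w\in X$ such that, for some order $<$ of $\Omega$, fewer than $k$ words of $X$ of type $h(w)$ are smaller than $w$. Define $\mathrm{first}^R(X)$ in the same way with the orders $<^R$.

**Lemma 8** *The following hold for $\mathrm{first}$, and likewise for $\mathrm{first}^R$.*

*(1) $|\mathrm{first}(X)|\le\kappa$ and $\mathrm{first}(X\cup Y)\subseteq\mathrm{first}(X)\cup\mathrm{first}(Y)$.*

*(2) If $\mathrm{first}(X)\subseteq Y\subseteq X$, then $\mathrm{first}(Y)=\mathrm{first}(X)$.*

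*(3) If $X$ is given by an NFA with $n$ states, the words of $\mathrm{first}(X)$ have length less than $knt$. They can be computed in time polynomial in $s$, $\kappa$ and $n$.*

PROOF. It suffices to consider one order and one type at a time. A word among the first $k$ of a set is among the first $k$ of any subset containing it. This gives (1). A subset which contains the first $k$ words of a set, or all of them if there are fewer, has the same first $k$ words. This gives (2).

The words of $X$ of a given type are recognized by an NFA with $nt$ states. An accepting path of length at least $knt$ contains a cycle in each of $k$ consecutive blocks of $nt$ transitions. Deleting these cycles one after another yields $k$ shorter accepted words, which proves the length bound.

The least word of an NFA is found by computing the least accepted length and then choosing letters greedily. The next word is found in the same way, after intersecting the original NFA with an automaton for the words greater than the last one found (see [1] for faster methods). For $<^R$, reverse the NFA. □

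**Definition 9** *The* core *of a language $X$ is the least pair $(U,V)$ of sets containing $\varepsilon$ such that, for every $x\in\Sigma_\varepsilon$,*
$$u\in U\ \Rightarrow\ \mathrm{first}^R\big((ux)^{-1}X\big)\subseteq V,\qquad v\in V\ \Rightarrow\ \mathrm{first}\big(X(xv)^{-1}\big)\subseteq U.$$
*A regular language is* $k$-ordered *for $\Omega$ and $h$ if its core is a basis.*

Increasing $k$, enlarging $\Omega$ or refining $h$ can only enlarge the core, and hence the family. The default choice is the set of all orders with the trivial typing. The family then depends on $k$ alone, and $\kappa=k\cdot s!$.

A language may have exponentially more residuals than its NFA has states. Their first words are nevertheless few.

**Lemma 10** *Let $L\neq\emptyset$ be recognized by an NFA with $n$ states. Its core satisfies*
$$U\subseteq\bigcup_{q\in Q}\mathrm{first}(\mathsf{Pre}_q),\qquad V\subseteq\bigcup_{q\in Q}\mathrm{first}^R(\mathsf{Post}_q).$$
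*Thus $U$ and $V$ each contain at most $\kappa n$ words, of length less than $knt$.*

PROOF. Both unions contain $\varepsilon$, because there are an initial state and a final state. Every left residual $Y$ is a union of sets $\mathsf{Pre}_q$, so Lemma 8(1) places $\mathrm{first}(Y)$ in the first union. The same argument applies to right residuals. The two unions therefore satisfy the conditions of Definition 9 and contain the core. The bounds follow from Lemma 8. □

We now compare this hierarchy with earlier families. Recall from [3] that a regular language $L$ is $\ell$-reversible if and only if $u_1wv,u_2wv\in L$ and $|w|=\ell$ imply $(u_1w)^{-1}L=(u_2w)^{-1}L$.

**Proposition 11**

*(1) A biRFSA language which is ordered for some order of $\Omega$ is $1$-ordered, for every $h$.*

*(2) For all $\Omega$ and $h$, every regular language is $k$-ordered for some $k$.*

*(3) Every $\ell$-reversible language is $1$-ordered for $h_\ell$, for every $\Omega$.*

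PROOF. Let $(U,V)$ be the core of $L$. Call a couple $[u,v]$ *leading* if $u\in\mathrm{first}(Lv^{-1})$ and $v\in\mathrm{first}^R(u^{-1}L)$. If $u\in U$, $x\in\Sigma$ and $[ux,v]$ is leading, then $v\in V$ and so $ux\in U$. By induction, $U$ contains every word whose nonempty prefixes are all first components of leading couples. Symmetrically, $V$ contains every word whose nonempty suffixes are all second components of leading couples.

(1) By Proposition 4 the couples $[u_q,v_q]$ are leading, the $u_q$ form a prefix-closed set and the $v_q$ a suffix-closed set. Hence $u_q\in U$ and $v_q\in V$ for all $q$. A prime right residual is a union of residuals $\mathsf{Post}_q=u_q^{-1}L$, so it is one of them. The same holds on the left.

(2) Choose a word for each prime right residual, and extend each of its prefixes $u$ to a word $uv\in L$. Proceed symmetrically for prime left residuals. We obtain finitely many couples $[u,v]$, and all are leading when $k$ is large enough.

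(3) Reversibility says that, for $|w|=\ell$, the conditions $u_1wv_1,u_2wv_1,u_1wv_2\in L$ imply $u_2wv_2\in L$. This is invariant under reversal, so it suffices to treat right residuals. Two words of the same type whose right residuals meet have the same right residual.

Let $u\in U$ and $x\in\Sigma$ with $(ux)^{-1}L\ne\emptyset$. Take $v\in\mathrm{first}^R((ux)^{-1}L)\subseteq V$. For any order of $\Omega$, the least word $u'$ of $Lv^{-1}$ of type $h_\ell(ux)$ belongs to $U$, and $u'^{-1}L=(ux)^{-1}L$. By induction on the length of $y$, every nonempty residual $y^{-1}L$ is represented in $U$. □

**Example 12** *Take the single order $a<b<c$, the trivial typing and $k=1$. Let $L=\{ac,bb,bc,ca,cb\}$. Apart from $L$, $\{\varepsilon\}$ and $\emptyset$, its residuals are*
$$a^{-1}L=La^{-1}=\{c\},\quad b^{-1}L=Lb^{-1}=\{b,c\},\quad c^{-1}L=Lc^{-1}=\{a,b\}.$$
*The core is $U=\{\varepsilon,a,b,c,ac\}$, $V=\{\varepsilon,a,b,c,ca\}$, so $L$ is $1$-ordered. It is not a biRFSA language. Indeed, in a biRFSA the middle state $q$ of an accepting path for $bb$ would have $\mathsf{Pre}_q=\mathsf{Post}_q=\{b,c\}$, and $cc$ would be accepted.*

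## 5 Polynomial identification of $k$-ordered languages

**Definition 13** *For a regular language $L$ with core $(U,V)$, let $S_L=L\cap U\Sigma_\varepsilon V$.*

The next lemma does not assume that $L$ is $k$-ordered. This will allow the learner to check its own hypothesis.

**Lemma 14** *Let $L$ be regular with core $(U,V)$, and let $S_L\subseteq S\subseteq L$. Then $(U,V)$ is the core of $S$, and $A(S,U,V)=A(L,U,V)$.*

PROOF. Let $u\in U$ and $x\in\Sigma_\varepsilon$. Each $v\in\mathrm{first}^R((ux)^{-1}L)$ lies in $V$, so $uxv\in S_L$. Thus
$$\mathrm{first}^R\big((ux)^{-1}L\big)\subseteq(ux)^{-1}S\subseteq(ux)^{-1}L.$$
By Lemma 8(2), $\mathrm{first}^R((ux)^{-1}S)=\mathrm{first}^R((ux)^{-1}L)$. Symmetrically, $\mathrm{first}(S(xv)^{-1})=\mathrm{first}(L(xv)^{-1})$ for $v\in V$. Starting from $(\{\varepsilon\},\{\varepsilon\})$, the rules of Definition 9 therefore add the same words for $S$ as for $L$ at every step. Finally, $S$ and $L$ have the same intersection with $U\Sigma_\varepsilon V$. □

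We come to the main result.

**Proposition 15** *There is a consistent and conservative algorithm $\mathtt M$ which, given $k$, $\Omega$ and $h$, identifies the $k$-ordered languages in time polynomial in $s$, $\kappa$ and $\|S\|$. If $L$ is $k$-ordered and $S_L\subseteq S\subseteq L$, then $\mathtt M(S)$ is the canonical RFSA of $L$. If $L$ is recognized by some NFA with $n$ states, then $S_L$ has at most $(s+1)\kappa^2n^2$ words, each of length less than $2knt$.*

PROOF. The algorithm is as follows.

> $(U,V):=$ the core of $S$
> $H:=A(S,U,V)$
> **if** $S_{L(H)}\subseteq S\subseteq L(H)$ **then return** $H$
> **else return** the prefix tree automaton of $S$

Let $L$ be $k$-ordered and $S_L\subseteq S\subseteq L$. By Lemmas 14 and 7, $H$ is the canonical RFSA of $L$. The test then succeeds and $H$ is returned. The bounds on $S_L$ follow from Lemma 10.

Both branches are consistent. For conservativeness, let $S\subseteq S'\subseteq L(\mathtt M(S))$. If the second branch is taken on $S$, then $S'=S$. Otherwise $S_{L(H)}\subseteq S\subseteq S'\subseteq L(H)$. Lemma 14, applied to $L(H)$, shows that $S$ and $S'$ produce the same automaton $H$, and the test succeeds for $S'$ too.

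It remains to bound the running time on an arbitrary input. The nonempty words of the core of $S$ are prefixes or suffixes of words of $S$. Hence this core and $H$ are computed in polynomial time. Every residual of $L(H)$ is recognized by $H$ with other initial or final states. By Lemmas 8(3) and 10, the core of $L(H)$ and the set $S_{L(H)}$ are therefore computed in polynomial time. The test then consists of polynomially many membership checks. □

The theorem of [14] is the special case where $k=1$, $\Omega$ has one element, $h$ is trivial and $L$ is an ordered biRFSA language. Even the samples agree. By Lemma 10 and the proof of Proposition 11(1), the core of a nonempty such $L$ consists of the words $u_q$ and $v_q$. The sample of [14] consists of the words $u_qv_q$ and of the words $u_pxv_q\in L$ with $x\in\Sigma$. It already contains every $u_pv_q\in L$. If this word is nonempty, it has the form $u_{p'}xv_{q'}$ by prefix or suffix closure. If it is empty, it equals $u_rv_r$ for a state $r\in I\cap F$.

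**Example 16** *Let $\Sigma=\{a,b\}$ and $L=\Sigma^*a\Sigma$, with the single order $a<b$ and the trivial typing. For $k=1$ we get $U=\{\varepsilon,a,aa\}$, which misses the prime residual $(ab)^{-1}L=L\cup\{\varepsilon\}$. For $k=2$ we get $U=\{\varepsilon,a,aa,ab\}$ and $V=\{\varepsilon,a,b,aa,ab\}$. Any sample between $S_L$ and $L$ gives the following rows.*

| $u$ | $\rho(u)$ | state |
|---|---|---|
| $\varepsilon$ | $aa,\ ab$ | yes, initial |
| $a$ | $a,\ b,\ aa,\ ab$ | yes |
| $aa$ | $\varepsilon,\ a,\ b,\ aa,\ ab$ | no, $\rho(aa)=\rho(a)\cup\rho(ab)$ |
| $ab$ | $\varepsilon,\ aa,\ ab$ | yes, final |

*The algorithm returns the canonical RFSA of $L$, which has three states.*

## 6 Identification of weakly ordered biRFSA languages

With all orders in $\Omega$, Propositions 11 and 15 show that weakly ordered biRFSA languages over a fixed alphabet are polynomially identifiable. This answers the first question of [14], with a factor $(s!)^2$ in the sample size. We now reduce this factor to $s!$. In this section $k=1$ and the typing is trivial.

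A *question* consists of a regular set $R$ and an order of the form $<$ or $<^R$. Its *answer* on a language $X$ is the least word of $X\cap R$, or a symbol $\infty$ greater than all words if there is none. Membership is the case where $R$ is a singleton. The core for one order is computed by the questions $(ux\Sigma^*,<^R)$ and $(\Sigma^*xv,<)$.

Suppose that a deterministic algorithm accesses a language only through questions. Let $T_L$ be the set of words it receives as answers on $L$. By induction on the number of questions, it has the same run on every $S$ with $T_L\subseteq S\subseteq L$. This is a positive-data form of the usual conversion of queries into samples [12,7].

**Proposition 17** *The weakly ordered biRFSA languages are identified, in time $s!$ times a polynomial in $s$ and $\|S\|$, by an algorithm which builds the canonical RFSA. If this automaton has $n$ states, the characteristic sample has $O(s!\,n(n+s))$ words of length less than $2n$.*

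PROOF. The algorithm goes through the orders of $\Sigma$ and maintains a pair $(U,V)$, initially the core for the first order. For each further order it does the following.

> $(U',V'):=$ the core for this order alone
> ask for the membership of all words of $(U\cup U')(V\cup V')$
> form the rows and columns of the table indexed by $(U\cup U',V\cup V')$
> **if** some row is not a union of rows of words of $U$,
> **or** some column is not a union of columns of words of $V$,
> **then** $(U,V):=(U',V')$

At the end it asks for the membership of all words of $U\Sigma_\varepsilon V$ and returns the automaton of this table.

Run it on a weakly ordered language $L\neq\emptyset$. If $(U,V)$ or $(U',V')$ is a basis, so is $(U\cup U',V\cup V')$. By Lemma 7, the pair $(U,V)$ is then kept exactly when the residuals of all words of $U\cup U'$ and $V\cup V'$ are unions of residuals represented in $(U,V)$. This holds exactly when $(U,V)$ is a basis. So the current pair is a basis after the step.

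By Proposition 11(1), one of the cores is a basis. The final pair is therefore a basis, and the output is the canonical RFSA.

By Lemma 10, each component of each core has at most $n$ words, of length less than $n$. The number of questions is at most
$$s!\,\big(2(s+1)n+4n^2\big)+(s+1)n^2,$$
and $T_L$ is the required sample. On the empty language the output has no state. On an arbitrary finite input, all cores consist of prefixes and suffixes of sample words, together with $\varepsilon$. This gives the time bound. □

**Proposition 18** *For each $s\ge2$, there is a weakly ordered biRFSA language $W$ whose canonical RFSA has $\binom s2+1$ states and which has the following property. For every algorithm identifying the weakly ordered biRFSA languages, every characteristic sample of $W$ has at least $s!$ words.*

PROOF. Let $B_1,\dots,B_m$ be the two-letter subsets of $\Sigma$, and let $W=B_1\cdots B_m$. Its canonical RFSA is a chain of $m+1$ states, which satisfies condition (a) of Lemma 5 for every order.

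Fix an order, and let $w=\min(W)$. Its $i$-th letter is the smaller letter of $B_i$, so the $s!$ orders give distinct words. We show that $W'=W\setminus\{w\}$ is ordered for this order.

Take states $p_0,\dots,p_{m-1}$ and $q_1,\dots,q_m$, with $p_0$ initial and $q_m$ final. Both letters of $B_i$ lead from $p_{i-1}$ to $p_i$ and from $q_{i-1}$ to $q_i$, whenever these states exist. The greater letter of $B_i$ also leads from $p_{i-1}$ to $q_i$. This trim NFA recognizes $W'$.

Put $Y_i=B_1\cdots B_i$ and $Z_i=B_{i+1}\cdots B_m$. Then $w=y_iz_i$ with $y_i=\min(Y_i)$ and $z_i=\min^R(Z_i)$, and
$$\mathsf{Pre}_{p_i}=Y_i,\quad \mathsf{Post}_{p_i}=Z_i\setminus\{z_i\},\qquad \mathsf{Pre}_{q_i}=Y_i\setminus\{y_i\},\quad \mathsf{Post}_{q_i}=Z_i.$$
We have $y_i^{-1}W'=Z_i\setminus\{z_i\}$, and $y^{-1}W'=Z_i$ for every other $y\in Y_i$. The symmetric statements hold for left residuals. Thus condition (a) holds and $W'$ is ordered.

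Let $T$ and $T'$ be characteristic samples of $W$ and $W'$. If $w\notin T$, then $T\cup T'\subseteq W'\subseteq W$, and the output on $T\cup T'$ must represent both languages. Hence $T$ contains $\min(W)$ for every order. □

We turn to the second question of [14]. The strategy of returning a minimal language containing the sample goes back to Angluin [2]. Here several such languages may exist, and the choice among them must respect the prescribed samples.

**Proposition 19** *The ordered biRFSA languages, for a fixed order, are identified by a prudent, consistent and conservative algorithm with the characteristic samples of [14]. The same holds for the weakly ordered biRFSA languages, with the samples of Proposition 17.*

PROOF. Let $\mathcal F$ be either family. Consider the algorithm of Proposition 17, restricted to the single fixed order in the first case. In that case $T_L=S_L$, which is the sample of [14].

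Two distinct languages $L,L'\in\mathcal F$ lead to distinct outputs, so there is a first question which they answer differently. Write $L\sqsubset L'$ if the answer on $L$ is the greater one. This is a lexicographic order on the leaves of a decision tree, hence a total order on $\mathcal F$. It is decidable when the languages are given by NFA. Moreover,
$$T_L\subseteq L'\ \Rightarrow\ L\sqsubseteq L'. \tag{$*$}$$
Indeed, if $L\neq L'$, the first differing answer on $L$ is $\infty$ or a word of $L'\cap R$, so it exceeds the answer on $L'$. In particular, $\sqsubseteq$ extends inclusion.

Let $S$ be a finite set of words of length at most $m$, and let $L\in\mathcal F$ contain $S$. Take an allowed order for which $L$ is ordered. Restrict the canonical RFSA of $L$ to the states with $|u_qv_q|\le m$, and call the result $B$.

An accepting path of length at most $m$ visits only such states. Therefore $B$ accepts $S$, is trim, and has the same words $u_q,v_q$ at its states. As $L(B)\subseteq L$, it inherits condition (b) of Lemma 5. So $L(B)\in\mathcal F$ and $L(B)\sqsubseteq L$. The words $u_q$ are distinct, so $B$ has at most $|\Sigma^{\le m}|$ states.

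Now list the trim NFA with at most $|\Sigma^{\le m}|$ states which accept $S$ and satisfy (b) for an allowed order. This list is finite and computable, and it contains the one-state automaton for $\Sigma^*$. By the preceding paragraph, its $\sqsubseteq$-least language is the $\sqsubseteq$-least member of $\mathcal F$ containing $S$. The learner returns the canonical RFSA of this language.

The learner is prudent and consistent. Adding words of the returned language to $S$ keeps that language among the candidates and creates no new candidate, so the learner is conservative. If $L\in\mathcal F$ and $T_L\subseteq S\subseteq L$, then $(*)$ shows that $L$ is returned. □

## 7 Polynomial identification of min-substitutable languages

We now apply least words to context-free grammars. Fix one order $<$ and a typing $h$. Languages in this section do not contain $\varepsilon$, whose membership can simply be copied from the sample. Grammars have a set of axioms, no empty right-hand side and no useless symbol.

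Let $C_L(w)=\{(l,r)\mid lwr\in L\}$. A language $L$ is *$h$-substitutable* [13,18] if, for nonempty words $w,w'$ of the same type, $C_L(w)\cap C_L(w')\ne\emptyset$ implies $C_L(w)=C_L(w')$. The trivial typing covers the substitutable languages of [6], and typings by prefixes and suffixes give those of [16]. We shall require only an inclusion, and only at certain places.

**Definition 20** *A* cut *of a word $z$ is a triple $c=[l,w,r]$ with $z=lwr$ and $w\ne\varepsilon$. Put*
$$R_c=\Sigma^*w\Sigma^*\ \cup\ \{lw'r\mid w'\neq\varepsilon,\ h(w')=h(w)\}.$$
*A cut of a word $z\in L$ is* minimal *if $z=\min(L\cap R_c)$. It is* characteristic *if $C_L(w)\subseteq C_L(w')$ for every nonempty $w'$ of type $h(w)$ such that $lw'r\in L$.*

Minimal cuts are two-sided analogues of the couples $[u_q,v_q]$. Suppose that a cut $[l_A,w_A,r_A]$ is attached to each nonterminal $A$ of a grammar. For a string $\alpha$ of terminals and nonterminals, let $\bar\alpha$ be the word obtained by replacing each $A$ with $w_A$.

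**Definition 21** *A* min-grammar *of $L$ is a context-free grammar $G$ for $L$, with a minimal cut attached to each nonterminal, such that*

- *$w_A\in L$ for every axiom $A$,*
- *$h(\bar\alpha)=h(w_A)$ and $l_A\bar\alpha r_A\in L$ for every rule $A\to\alpha$.*

*The language $L$ is* min-substitutable *if it has a min-grammar and all its minimal cuts are characteristic. The sample $S_G$ consists of the words $l_Aw_Ar_A$ and $l_A\bar\alpha r_A$, for all rules $A\to\alpha$ of $G$.*

For an axiom $A$, minimality forces $l_A=r_A=\varepsilon$, so $w_A\in S_G$. Nonterminals described by a few factors or contexts are familiar from distributional learning with membership queries [17]. Our learner has no such queries.

**Proposition 22** *Every $h$-substitutable context-free language is min-substitutable. If it has a grammar in Chomsky normal form with $g$ rules, it has a min-grammar with at most $t^2g$ rules.*

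PROOF. All cuts are characteristic. Split each nonterminal of the given grammar according to the types of its yields, and remove useless symbols. This leaves at most $t^2g$ rules.

The yields of a nonterminal $A$ now have the same type and a common context, hence the same set of contexts. Let $w_A$ be the least nonempty word with this type and this set of contexts. Let $l_Aw_Ar_A$ be the least word of $L$ containing $w_A$. A nonempty $w'$ of the same type with $l_Aw'r_A\in L$ has the same contexts as $w_A$, so $w_A\le w'$. The cut is therefore minimal.

Having the same type and the same contexts is a congruence. For a rule $A\to\alpha$, the word $\bar\alpha$ is thus congruent to a yield of $A$, and so to $w_A$. This gives the condition on rules. For an axiom, $w_A$ is congruent to a word of $L$ and so belongs to $L$. □

A cut may look minimal in the sample without being minimal in $L$, and substituting at such a cut may produce words outside $L$. We shall test minimality in the language of the current hypothesis instead. The next lemma will show that this test is exact.

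**Lemma 23** *Let $G$ be a min-grammar of a min-substitutable language $L$. If a derivation of $y\in L$ uses the rule $A\to\alpha$, then $l_Aw_Ar_A\le y$ and $|l_A\bar\alpha r_A|\le|y|$.*

PROOF. Let $\beta_0\Rightarrow\beta_1\Rightarrow\dots\Rightarrow\beta_j=y$ be the derivation, where $\beta_0$ is an axiom. A step using a rule $A\to\alpha$ changes $\bar\beta_i=lw_Ar$ into $\bar\beta_{i+1}=l\bar\alpha r$.

The attached cuts are characteristic and $\bar\beta_0\in L$, so every $\bar\beta_i$ belongs to $L$. They are minimal, so $w_A\le\bar\alpha$ and the sequence $(\bar\beta_i)$ is nondecreasing. Minimality also gives $l_Aw_Ar_A\le lw_Ar\le y$. Hence $|l_Ar_A|\le|lr|$, and $|l_A\bar\alpha r_A|\le|\bar\beta_{i+1}|\le|y|$. □

**Proposition 24** *The min-substitutable languages are identified by a consistent algorithm running in time polynomial in $s$, $t$ and $\|S\|$. For every min-grammar $G$ of the target, $S_G$ is a characteristic sample. It has at most two words per rule, neither longer than a shortest word having a derivation which uses that rule.*

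PROOF. For a set $K$ of cuts of words of $S$, define a grammar $\Gamma(S,K)$ as follows. It has a nonterminal $X_w$ for each nonempty factor $w$ of a word of $S$. Its axioms are the $X_z$ with $z\in S$. Its rules are

- $X_x\to x$ for letters $x$, and $X_{ww'}\to X_wX_{w'}$,
- $X_w\to X_{w'}$ whenever $[l,w,r]\in K$, $lw'r\in S$ and $h(w')=h(w)$.

This is the grammar of [6,16], with substitutions allowed only from the cuts of $K$. It generates every word of $S$. The algorithm is:

> $K:=\emptyset$
> **for** each $z\in S$, in increasing order, **do**
> &nbsp;&nbsp;&nbsp;&nbsp;$K':=$ the set of cuts $c$ of $z$ such that $\Gamma(S,K)$ generates no word of $R_c$ smaller than $z$
> &nbsp;&nbsp;&nbsp;&nbsp;$K:=K\cup K'$
> **return** $\Gamma(S,K)$

There are polynomially many cuts, and $\Gamma(S,K)$ has polynomial size. Each test is an emptiness test for the intersection of this grammar with an NFA of polynomial size. The running time is therefore polynomial.

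Let $L$ be min-substitutable and $S_G\subseteq S\subseteq L$. We make two observations.

*(i) If all cuts of $K$ are minimal in $L$, then $\Gamma(S,K)$ generates only words of $L$.* We show by induction on derivation trees that $X_w\Rightarrow^*y$ implies $C_L(w)\subseteq C_L(y)$. This is clear for a rule $X_x\to x$. For a binary rule, replace the two factors one after the other. For a rule $X_w\to X_{w'}$, the cut is characteristic and $lw'r\in L$, so $C_L(w)\subseteq C_L(w')$. Applying this to an axiom and the empty context proves (i).

*(ii) If $K$ contains the cuts of all nonterminals in a derivation of $y$ in $G$, then $\Gamma(S,K)$ generates $y$.* Represent each nonterminal $A$ by $X_{w_A}$. Axioms are then represented by axioms. For a rule $A\to\alpha$ of the derivation, $l_A\bar\alpha r_A\in S$, so $X_{w_A}\to X_{\bar\alpha}$ is a rule. The binary and terminal rules transform $X_{\bar\alpha}$ into the representation of $\alpha$. This proves (ii).

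We now prove the following invariant: when $z$ is considered, $K$ is the set of cuts of words of $S$ smaller than $z$ which are minimal in $L$. It holds initially. Suppose that it holds at $z$, and let $y\in L$ with $y<z$. By Lemma 23, each nonterminal $A$ in a derivation of $y$ satisfies $l_Aw_Ar_A<z$. This word is in $S$, so the cut of $A$ is in $K$. By (i) and (ii),
$$\{y\in L(\Gamma(S,K))\mid y<z\}=\{y\in L\mid y<z\}.$$
Hence $K'$ is exactly the set of minimal cuts of $z$, and the invariant is preserved.

At the end, $K$ contains only minimal cuts, and it contains all the cuts attached to $G$. By (i) and (ii), the output generates $L$. The bounds on $S_G$ follow from its definition and from Lemma 23. □

Let $|G|$ be the total length of the rules of $G$. Let $\tau$ be its thickness, that is, the largest length of a shortest yield of a nonterminal. Each rule can be applied at the end of a derivation which uses no rule twice, so the words of $S_G$ have length at most $|G|\tau$. This is the usual sense of polynomial data for context-free grammars [16].

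The output can also be made to stabilize as a grammar. By Lemma 23, the proof of the invariant at $z$ uses only words of $S_G$ of length at most $|z|$. So, once $S_G\subseteq S$, the grammar computed from each set $S\cap\Sigma^{\le m}$ generates a subset of $L$. Return the first of these grammars which generates all of $S$. Let $m_0$ be the least $m$ for which $L\cap\Sigma^{\le m}$ yields a grammar for $L$. Along any enumeration of $L$, the sample eventually contains $L\cap\Sigma^{\le m_0}$ and a word missed by each earlier grammar. From then on the output is constant.

Two examples show that the inclusion of Proposition 22 is strict.

**Example 25** *Let $D$ be the language of nonempty Dyck words over $\{a,b\}$, and let $h$ be any typing. As shown in [13], $D$ is not $h$-substitutable. Indeed, some words $b^ia^i$ and $b^ja^j$ with $0<i<j$ have the same type, and they share the context $(a^j,b^j)$ but not $(a^i,b^i)$.*

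*However, $D$ is min-substitutable. Let $[l,w,r]$ be a minimal cut, and let $w$ reduce to $b^ia^j$ by deletion of factors $ab$. Then $(l,r)$ is the unique shortest context $(a^i,b^j)$ of $w$. If $a^iw'b^j\in D$, then $w'$ reduces to $b^{i-e}a^{j-e}$ for some $e\ge0$, so $C_D(w)\subseteq C_D(w')$. For a min-grammar, split $X\to ab\mid aXb\mid XX$ by types and remove useless symbols. Attach to each copy of $X$ the cut $[\varepsilon,w,\varepsilon]$, where $w$ is the least word of $D$ of that type.*

**Example 26** *Let $d(w)$ be the number of $a$'s minus the number of $b$'s in $w$, and let $L=\{w\in\{a,b\}^+\mid d(w)\ge1\}$. The words $a^i$ have distinct sets of contexts, so $L$ is not a finite union of syntactic classes. It therefore lies outside even the congruential languages, which are learned with queries in [5].*

*It is min-substitutable for the trivial typing. A minimal cut $[l,w,r]$ with $w\in L$ must be $[\varepsilon,a,\varepsilon]$. So every minimal cut has $d(w)\le1$ and $lr=a^{1-d(w)}$. Then $lw'r\in L$ implies $d(w')\ge d(w)$, and the cut is characteristic. The grammar*
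$$X\to a\mid XX\mid bXX\mid XbX\mid XXb,$$
*with the cut $[\varepsilon,a,\varepsilon]$, is a min-grammar. To see that it generates all of $L$, note that a word with $d\ge2$ is a product of two words of $L$. A word other than $a$ with $d=1$ either begins or ends with $b$, or has the form $w_1bw_2$ with $d(w_1)=d(w_2)=1$.*

## 8 Conclusion and Prospects

The polynomial identification of ordered biRFSA languages is a special case of a result on a hierarchy covering all regular languages. Two facts account for this: the first words of a residual cannot be displaced by further positive examples, and every NFA bounds their total number. An unknown order of the alphabet can be handled at a cost of $s!$, and no learner avoids this cost. For context-free languages, the current hypothesis supplies the negative information needed to recognize minimal cuts.

The level $k$ must be given to the learner, since the union of all levels is not identifiable [11]. The least suitable level can also be large. A $k$-ordered language has at most $\kappa n$ prime right residuals, while a canonical RFSA can be exponentially larger than a minimal NFA [8].

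The prudent learner of Proposition 19 performs an exhaustive search. We do not know whether prudence, consistency and conservativeness can be achieved together in polynomial time for ordered biRFSA languages. Proposition 15 achieves the last two.

Finally, Section 7 uses a single order on whole words, whereas the preceding sections use $<$ on prefixes and $<^R$ on suffixes. We do not claim that, for a fixed typing, the min-substitutable languages include the ordered biRFSA languages. A context-free version allowing several orders would bring the two results together.
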